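# Adaptive PAC-Bayesian classification through a comparison of free energies

Claude

*Autonomous unpublished manuscript*

## Preface

The central result of Catoni's 2007 monograph, cited below as [C], is that the temperature of a Gibbs posterior can be chosen from the data so as to reach the optimal power of the sample size, under unknown margin and parametric complexity assumptions. It comes in two forms. One estimates an effective temperature (Theorem 2.1.15 and Corollaries 2.1.16–17 of [C]). The other compares posteriors with each other and also selects a model (Theorem 2.2.11).

We prove both forms, for Catoni's estimators and for independent observations that need not be identically distributed. Each follows from one elementary estimate, which compares the empirical and expected free energies. No result of [C] is assumed.

## Introduction

Let $(X_n,Y_n)_{n=1}^N$, $N\ge2$, be independent labelled patterns with joint distribution $\mathbb P$. Let $(f_\theta)_{\theta\in\Theta}$ be a jointly measurable family of classification rules, and fix $\epsilon\in(0,1)$. Integrals are written $\mathbb P(h)$ or $\rho(h)$. With $\sigma_n(\theta)=\mathbf 1[f_\theta(X_n)\ne Y_n]$, put
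$$
r=\frac1N\sum_{n=1}^N\sigma_n,\qquad m'(\theta,\theta')=\frac1N\sum_{n=1}^N|\sigma_n(\theta)-\sigma_n(\theta')|,\qquad R=\mathbb P(r),\qquad M'=\mathbb P(m').
$$
In $\rho(m')$, only one of the two variables is integrated. Given a prior $\pi$, the Gibbs posterior $\widehat\pi_\lambda$ and the Gibbs prior $\overline\pi_\lambda$ have $\pi$-densities proportional to $e^{-\lambda r}$ and $e^{-\lambda R}$. The Kullback divergence is denoted by $\mathcal K$.

As in [C], we suppose that $R$ has a minimizer $\tilde\theta$. Put
$$
r_0=r-r(\tilde\theta),\quad R_0=R-R(\tilde\theta),\quad m_0=m'(\cdot,\tilde\theta),\quad M_0=M'(\cdot,\tilde\theta),
$$
so that $0\le R_0\le M_0$. The mean energy and the margin function are
$$
u(\lambda)=\overline\pi_\lambda(R_0),\qquad \varphi(x)=\sup_\Theta\,(M_0-xR_0)\ge0 .
$$
Parametric assumptions compare $u(\lambda)$ with $d/\lambda$. We use the margin assumption of Mammen and Tsybakov (1999) in the weaker of the two forms found in [C]: for some $c>0$ and $\kappa\ge1$,
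$$
R_0\ge c\,M_0^{\kappa}.\tag{M}
$$
The aim is an excess risk of order $(d/N)^{\kappa/(2\kappa-1)}$, up to $\log\log N$ terms, without knowing $d$, $c$ or $\kappa$.

PAC-Bayesian bounds go back to McAllester (1999). Their use for comparing two posteriors and choosing a temperature is due to Audibert (2004; see also 2010, Section 2.3). Alquier (2008) extends Catoni's selection scheme to general losses. Localized bounds at a prescribed temperature are given by Alquier (2024, Section 4.5) and, for the quadratic loss, by Mourtada, Vaškevičius and Zhivotovskiy (2023). For i.i.d. data, hold-out selection is a short route to margin adaptation with a different estimator (Blanchard and Massart, 2006). We know of no earlier simplified proof of the two theorems treated here.

Each theorem requires showing that an empirical bound is valid, and then that it is small. The second task takes most of the work in [C] (Sections 2.1.3, 2.1.4 and 2.2.3). There, the random terms are bounded one by one, using specially built priors and further entropy estimates. We proceed as follows.

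- A single function $W$ collects the fluctuation of the risk and the empirical variance. Markov's inequality controls $e^W$ under the Gibbs prior.
- The same $W$ controls the density of the Gibbs posterior with respect to the Gibbs prior. The estimate therefore passes to the posterior.
- The two free energies are then close. Being concave, they have comparable derivatives, and these derivatives are the risks we need.

The ingredients are classical. Treating the numerator and denominator of a posterior separately is standard in Bayesian asymptotics (Ghosal, Ghosh and van der Vaart, 2000; Syring and Martin, 2020). Passing from free energies to their derivatives is the argument of Griffiths (1964). Our contribution is to show that their combination replaces the whole analysis.

Section 1 collects basic inequalities and Section 2 proves the comparison. Sections 3 and 4 give the two forms of the theorem and can be read independently. Lemma 1.1 and Sections 3.1, 4.1 and 4.2 are condensed versions of arguments of Catoni and Audibert, included to make the proof complete.

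## 1. Basic inequalities

### 1.1. Change of measure

For any bounded measurable $h$ and any probability measures $\rho$ and $\pi$,
$$
\rho(h)\le\mathcal K(\rho,\pi)+\log\pi(e^h).\tag{1.1}
$$
Indeed, the difference between the two sides is the divergence of $\rho$ from $e^h\pi/\pi(e^h)$.

Suppose that $h$ is random, that $\mathbb P(e^{h(\theta)})\le1$ for each $\theta$, and that $\pi$ is not random. By Fubini's theorem and Markov's inequality, $\pi(e^h)\le1/\eta$ with probability at least $1-\eta$. On this event,
$$
\rho(h)\le\mathcal K(\rho,\pi)-\log\eta\quad\text{for all }\rho.\tag{1.2}
$$
Moreover, $\log(d\widehat\pi_\lambda/d\overline\pi_\beta)$ equals $\beta R-\lambda r$ up to a constant. Integrating it against $\rho-\overline\pi_\beta$ gives
$$
\mathcal K(\rho,\overline\pi_\beta)+\mathcal K(\overline\pi_\beta,\widehat\pi_\lambda)=\mathcal K(\rho,\widehat\pi_\lambda)+(\rho-\overline\pi_\beta)(\beta R-\lambda r).\tag{1.3}
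$$

### 1.2. Two exponential moments

For $\gamma>0$ put
$$
\xi_\gamma=N\log\cosh(\gamma/N)\le\frac{\gamma^2}{2N},\qquad F_{\gamma,\alpha}(y)=-N\log\bigl[1-\tanh(\gamma/N)\,y\bigr]-\alpha y .
$$
The function $F_{\gamma,\alpha}$ is convex, vanishes at $0$, and satisfies
$$
F_{\gamma,\alpha}(y)\ge[N\tanh(\gamma/N)-\alpha]\,y.\tag{1.4}
$$
When $\alpha<N\tanh(\gamma/N)$, it is increasing for $y\ge0$, and $F_{\gamma,\alpha}^{-1}$ denotes the inverse of this branch.

**Lemma 1.1.** *For any prior $\pi$ and any $\gamma>0$, with probability at least $1-\eta$, for all $\rho$ and $\rho'$,*
$$
F_{\gamma,0}\bigl[(\rho-\rho')(R)\bigr]\le\gamma(\rho-\rho')(r)+\xi_\gamma\,\rho\otimes\rho'(m')+\mathcal K(\rho,\pi)+\mathcal K(\rho',\pi)-\log\eta .
$$

*Proof.* Since $\psi_n=\sigma_n(\theta)-\sigma_n(\theta')$ lies in $\{-1,0,1\}$,
$$
\exp[-(\gamma\psi_n+\xi_\gamma\psi_n^2)/N]=1-\tanh(\gamma/N)\psi_n .
$$
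Independence and the arithmetic–geometric mean inequality give
$$
\mathbb P\exp\bigl\{-\gamma[r(\theta)-r(\theta')]-\xi_\gamma m'(\theta,\theta')\bigr\}\le\exp\bigl\{-F_{\gamma,0}[R(\theta)-R(\theta')]\bigr\}.
$$
Apply (1.2) to $\pi\otimes\pi$ and use the convexity of $F_{\gamma,0}$. $\square$

Our analysis rests on the random function
$$
W_\gamma=\gamma\,|r_0-R_0|+\frac{\gamma^2}{N}\,m_0 .
$$
By the triangle inequality for $m'$,
$$
\xi_\gamma\,m'(\theta,\theta')\le\tfrac12\bigl[W_\gamma(\theta)+W_\gamma(\theta')\bigr].\tag{1.5}
$$

**Lemma 1.2.** *If $0<\gamma\le N/4$, then $\mathbb P(e^{W_\gamma})\le2\exp(2\gamma^2M_0/N)$ at every $\theta$.*

*Proof.* The Taylor coefficients of $e^{t+t^2}$ are non-negative. So for $|t|\le1/4$,
$$
e^{t+t^2}-1-t\le16\,(e^{5/16}-\tfrac54)\,t^2\le2t^2 .
$$
Take $t=\pm\frac\gamma N[\sigma_n(\theta)-\sigma_n(\tilde\theta)]$. Independence and $1+y\le e^y$ give
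$$
\mathbb P\exp\Bigl(\pm\gamma r_0+\frac{\gamma^2}Nm_0\Bigr)\le\exp\Bigl(\pm\gamma R_0+\frac{2\gamma^2}NM_0\Bigr).
$$
Multiply by $e^{\mp\gamma R_0}$ and add the two inequalities. $\square$

### 1.3. Linearizing the margin assumption

**Lemma 1.3.** *Assume (M). Let $z>0$ and $v=(z/c)^{1/\kappa}$. Either $R_0\le z$ everywhere, or there is $x>0$ such that*
$$
\max\{x,1\}\le v/z\qquad\text{and}\qquad xz+\varphi(x)\le v .
$$

*Proof.* Put $x=v/(\kappa z)$. By concavity, $M_0\le(R_0/c)^{1/\kappa}\le v+x(R_0-z)$. This gives the second alternative when $v\ge z$. If $v<z$, then $x<1$ and $R_0\le M_0\le z+x(R_0-z)$, so $R_0\le z$. $\square$

## 2. Comparing the empirical and expected free energies

Consider
$$
\Phi(a)=-\log\pi(e^{-aR_0}),\qquad\widehat\Phi(a)=-\log\pi(e^{-ar_0}).
$$
Their derivatives are $u(a)$ and $\widehat\pi_a(r_0)$. Their second derivatives are the negatives of variances. Both functions are therefore concave, and $u$ is non-increasing.

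Fix $\gamma\le N/4$ and $0<\lambda\le\gamma/2$, and write $W=W_\gamma$. By Markov's inequality, with probability at least $1-\eta$,
$$
\overline\pi_a(e^W)\le\frac3\eta\,\mathbb P\bigl[\overline\pi_a(e^W)\bigr],\qquad a\in\{\lambda/2,\lambda,2\lambda\}.
$$
We work on this event for the rest of the section.

Let $x>0$ be such that $s=2\gamma^2x/N\le\lambda/4$. For the three values of $a$,
$$
\log\overline\pi_a(e^{sR_0})=\Phi(a)-\Phi(a-s)\le s\,u(\lambda/4).
$$
Lemma 1.2 and $M_0\le xR_0+\varphi(x)$ now show that $\overline\pi_a(e^W)\le e^H$ whenever
$$
H\ge\frac{2\gamma^2}N\bigl[x\,u(\lambda/4)+\varphi(x)\bigr]+\log\frac6\eta.\tag{2.1}
$$

We have $e^{\Phi(a)-\widehat\Phi(a)}=\overline\pi_a(e^{a(R_0-r_0)})$, which lies between $\overline\pi_a(e^{-aW/\gamma})$ and $\overline\pi_a(e^{aW/\gamma})$. As $a\le\gamma$, Jensen's inequality for the functions $y\mapsto y^{\pm a/\gamma}$ yields
$$
|\widehat\Phi(a)-\Phi(a)|\le aH/\gamma.\tag{2.2}
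$$
Comparing derivatives with the slopes of chords, we get
$$
u(2\lambda)-\frac{3H}\gamma\le\frac{\widehat\Phi(2\lambda)-\widehat\Phi(\lambda)}{\lambda}\le\widehat\pi_\lambda(r_0)\le\frac{\widehat\Phi(\lambda)-\widehat\Phi(\lambda/2)}{\lambda/2}\le u(\lambda/2)+\frac{3H}\gamma .
$$
Next, since $\lambda(R_0-r_0)\le W/2$, (2.2) also gives
$$
\widehat\pi_\lambda(e^{W/2})=e^{\widehat\Phi(\lambda)-\Phi(\lambda)}\;\overline\pi_\lambda\bigl(e^{W/2+\lambda(R_0-r_0)}\bigr)\le e^{3H/2}.
$$
Hence $\widehat\pi_\lambda(W)\le3H$, and so $\widehat\pi_\lambda(R_0)\le\widehat\pi_\lambda(r_0)+3H/\gamma$.

Finally, the variance terms of [C] have the form
$$
V_\gamma(\rho,\rho')=\log\rho'\bigl\{\exp[\xi_\gamma\,\rho(m')]\bigr\}\ge0 .
$$
By (1.5), $V_\gamma(\widehat\pi_\lambda,\widehat\pi_\lambda)\le\frac12\widehat\pi_\lambda(W)+\log\widehat\pi_\lambda(e^{W/2})\le3H$. We have obtained the following result.

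**Theorem 2.1.** *Let $0<2\lambda\le\gamma\le N/4$. With probability at least $1-\eta$, for every $x>0$ with $8\gamma^2x\le N\lambda$ and every $H$ satisfying (2.1),*
$$
u(2\lambda)-3H/\gamma\le\widehat\pi_\lambda(r_0)\le u(\lambda/2)+3H/\gamma,
$$
$$
\widehat\pi_\lambda(R_0)\le u(\lambda/2)+6H/\gamma,\qquad V_\gamma(\widehat\pi_\lambda,\widehat\pi_\lambda)\le3H .
$$

The errors are of order $H/\gamma$ even when $\lambda$ is much smaller than $\gamma$. This is what allows the data to detect an energy of order $d/\lambda$.

## 3. Adaptation through the effective temperature

### 3.1. The empirical bound

Let $\nu$ be an atomic probability measure on $(0,\infty)$. For two atoms $\beta$ and $\gamma$, put $L=-\log[\epsilon\nu(\beta)\nu(\gamma)]$. The bound of [C, Theorem 2.1.3] is
$$
\begin{aligned}
B(\rho,\beta,\gamma)=\inf_{\lambda_1,\lambda_2}\Bigl\{&\mathcal K(\rho,\widehat\pi_{\lambda_1})+(\gamma-\lambda_1)(\rho-\widehat\pi_{\lambda_2})(r)+V_\gamma(\rho,\widehat\pi_{\lambda_1})+L\\
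&+(\gamma-\lambda_1)\frac\beta{\lambda_2}F^{-1}_{\gamma,\beta\gamma/\lambda_2}\bigl[V_\gamma(\widehat\pi_{\lambda_2},\widehat\pi_{\lambda_2})+L\bigr]\Bigr\},
\end{aligned}
$$
where $0\le\lambda_1\le\gamma$ and $\lambda_2>\beta\gamma/[N\tanh(\gamma/N)]$.

Suppose that $\beta<N\tanh(\gamma/N)$. Apply Lemma 1.1 with prior $\overline\pi_\beta$ and $\rho'=\overline\pi_\beta$, and substitute (1.3) for $\mathcal K(\rho,\overline\pi_\beta)$. By (1.1),
$$
\xi_\gamma\,\rho\otimes\overline\pi_\beta(m')-\mathcal K(\overline\pi_\beta,\widehat\pi_\lambda)\le V_\gamma(\rho,\widehat\pi_\lambda).
$$
So with probability at least $1-e^{-L}$, for all $\rho$ and $\lambda$,
$$
F_{\gamma,\beta}\bigl[(\rho-\overline\pi_\beta)(R)\bigr]\le(\gamma-\lambda)(\rho-\overline\pi_\beta)(r)+\mathcal K(\rho,\widehat\pi_\lambda)+V_\gamma(\rho,\widehat\pi_\lambda)+L.\tag{3.1}
$$

Put $y=\frac{\lambda_2}\beta(\widehat\pi_{\lambda_2}-\overline\pi_\beta)(r)$, and take $\rho=\widehat\pi_{\lambda_2}$ and $\lambda=\lambda_2$. Identity (1.3) shows that $y\le(\widehat\pi_{\lambda_2}-\overline\pi_\beta)(R)$. If $y>0$, the left-hand side of (3.1) is thus at least $F_{\gamma,\beta}(y)$, and rearranging gives
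$$
y\le F^{-1}_{\gamma,\beta\gamma/\lambda_2}\bigl[V_\gamma(\widehat\pi_{\lambda_2},\widehat\pi_{\lambda_2})+L\bigr].
$$
This also holds if $y\le0$.

For an arbitrary $\rho$, insert $(\rho-\overline\pi_\beta)(r)=(\rho-\widehat\pi_{\lambda_2})(r)+\beta y/\lambda_2$ into (3.1) with $\lambda=\lambda_1$. We find
$$
F_{\gamma,\beta}\bigl[(\rho-\overline\pi_\beta)(R)\bigr]\le B(\rho,\beta,\gamma).
$$
Since $\sum_{\beta<\gamma}\nu(\beta)\nu(\gamma)\le1/2$, a union bound and (1.4) give the next statement.

**Proposition 3.1.** *With probability at least $1-\epsilon/2$, for all $\rho$ and all atoms with $\beta<N\tanh(\gamma/N)$,*
$$
B(\rho,\beta,\gamma)\le0\quad\Longrightarrow\quad\rho(R)\le\overline\pi_\beta(R).
$$

In Catoni's terminology, a non-positive bound certifies that the effective temperature of $\rho$ is at most $1/\beta$.

### 3.2. Analysis of the bound

For each pair of atoms with $8\beta\le\gamma\le N/4$, apply Theorem 2.1 at $\lambda=\gamma/2$ and at $\lambda=4\beta$, both with $\eta=e^{-L}/2$. The total probability of failure is at most $\epsilon/2$. If $2\gamma^2x\le N\beta$, both applications allow
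$$
H=\beta u(\beta)+\frac{2\gamma^2}N\varphi(x)+L+\log12 .
$$
In $B(\widehat\pi_{\gamma/2},\beta,\gamma)$, choose $\lambda_1=\gamma/2$ and $\lambda_2=4\beta$. This is admissible because $N\tanh(\gamma/N)\ge3\gamma/4$, which also gives $F_{\gamma,\gamma/4}^{-1}(y)\le2y/\gamma$. The divergence vanishes, and
$$
B(\widehat\pi_{\gamma/2},\beta,\gamma)\le\frac\gamma2\Bigl[u(\gamma/4)-u(8\beta)+\frac{6H}\gamma\Bigr]+\frac54(3H+L)\le\frac\gamma2\bigl[u(\gamma/4)-u(8\beta)\bigr]+8H.\tag{3.2}
$$

**Theorem 3.2.** *With probability at least $1-\epsilon$, the conclusion of Proposition 3.1 holds together with the following. Let $\beta,\gamma$ be atoms of $\nu$, and let $d>0$, $0\le\delta<1$ and $x>0$ satisfy*
$$
\sup_{\lambda\ge\beta}\bigl|\lambda u(\lambda)/d-1\bigr|\le\delta,\qquad2\gamma^2\max\{x,1\}\le N\beta,\tag{3.3}
$$
$$
\frac{(1-\delta)d}{16}\,\frac\gamma\beta\ge10(1+\delta)d+16\frac{\gamma^2}N\varphi(x)+8\log\frac{12}{\epsilon\nu(\beta)\nu(\gamma)}.\tag{3.4}
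$$
*Then $B(\widehat\pi_{\gamma/2},\beta,\gamma)\le0$, and*
$$
\widehat\pi_{\gamma/2}(R)\le\overline\pi_\beta(R)\le\inf_\Theta R+\frac{(1+\delta)d}\beta .
$$

*Proof.* Condition (3.4) forces $\gamma\ge160\beta$, and then (3.3) forces $\gamma\le N/4$. So (3.2) applies. By (3.3),
$$
\frac\gamma2u(\gamma/4)+8\beta u(\beta)\le10(1+\delta)d,\qquad\frac\gamma2u(8\beta)\ge\frac{(1-\delta)d\gamma}{16\beta}.
$$
The right-hand side of (3.2) is therefore non-positive by (3.4). Proposition 3.1 and (3.3) give the risk bounds. $\square$

Theorem 2.1.15 of [C] is the case where $\nu$ is uniform on $\Lambda_\alpha=\{\alpha^k:0\le k<\ell\}$, with $\ell=\log N/\log\alpha$ and $1<\alpha\le N$. Its unspecified constants can be taken as
$$
A=\tfrac12,\quad B_1=\tfrac1{16},\quad B_2=10,\quad B_3=14,\quad B_4=16 .
$$
Indeed, its hypotheses then imply $\gamma>\beta$, hence $\alpha^2\le\gamma^2/\beta\le N$ and $\ell\ge2$. It follows that $12\lceil\ell\rceil^2\le\ell^7$. The last term of (3.4) is thus at most $B_3(4\log\ell-2\log\epsilon)$, the corresponding term in [C].

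### 3.3. Rates under margin and parametric assumptions

Take $\nu$ uniform on $\Lambda_2$. Among the pairs with $B(\widehat\pi_{\gamma/2},\beta,\gamma)\le0$, let $(\widehat\beta,\widehat\gamma)$ have the largest $\beta$. If there is no such pair, choose $\widehat\gamma$ arbitrarily. Any such pair satisfies $\beta<N\tanh(\gamma/N)$: otherwise $\lambda_2>\gamma$, every term of $B$ is non-negative, and $B\ge L>0$.

Assume (M), that $R$ does not depend on $N$, and that $\lambda u(\lambda)\to d>0$ as $\lambda\to\infty$. Put $Q=1+d^{-1}\log(12|\Lambda_2|^2/\epsilon)$, and let $q$ be the power of two in $[2^{10}Q,2^{11}Q)$. Set
$$
z=c^{-\frac1{2\kappa-1}}\Bigl(\frac{2q^2d}N\Bigr)^{\frac\kappa{2\kappa-1}},\qquad v=(z/c)^{1/\kappa},\qquad\text{so that }Nz^2=2q^2dv .
$$
We claim that the excess risk of $\widehat\pi_{\widehat\gamma/2}$ is at most $3z$ for large $N$, on the event of Theorem 3.2.

This is clear if $R_0\le z$ everywhere. Otherwise take $x$ from Lemma 1.3, let $\beta$ be the power of two in $(d/(2z),d/z]$, and put $\gamma=q\beta$. Then
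$$
\frac{2\gamma^2}\beta\max\{x,1\}\le\frac{2q^2dv}{z^2}=N,\qquad\frac{\gamma^2}N\varphi(x)\le\frac{q^2d^2v}{Nz^2}\le d .
$$
As $z\to0$, for large $N$ both $\beta$ and $\gamma$ lie in $\Lambda_2$, and (3.3) holds with $\delta=1/2$. In (3.4), the left-hand side is at least $32dQ$ and the right-hand side is at most $31dQ$. Hence $\widehat\beta\ge\beta$, and
$$
\widehat\pi_{\widehat\gamma/2}(R_0)\le u(\widehat\beta)\le u(\beta)\le\frac{3d}{2\beta}\le3z .
$$
Bounding $q$ and $Q$ gives Corollaries 2.1.16 and 2.1.17 of [C] together.

**Corollary 3.3.** *Under these assumptions, for any $\kappa\ge1$ and all sufficiently large $N$, with probability at least $1-\epsilon$,*
$$
\widehat\pi_{\widehat\gamma/2}(R)\le\inf_\Theta R+2^{25}\,c^{-\frac1{2\kappa-1}}\Bigl[1+\frac3d\log\frac{\log N}\epsilon\Bigr]^{\frac{2\kappa}{2\kappa-1}}\Bigl(\frac dN\Bigr)^{\frac\kappa{2\kappa-1}} .
$$

## 4. Adaptation through comparisons between posteriors

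### 4.1. The relative bound

Consider finitely many priors $\pi^i$, carried by sub-models $\Theta_i$, with positive weights $\mu(i)$ of sum one. Put $J=\lceil\log_2N\rceil$ and $\Lambda=\{2,4,\dots,2^J\}$. For a label $k=(i,\beta)$ with $\beta\in\Lambda$, define
$$
\rho_k=\widehat\pi^{\,i}_\beta,\qquad w_k=\frac{\mu(i)}J,\qquad\mathcal C_k=2\log\rho_k\bigl\{\exp[\tfrac12\xi_{2\beta}\,\rho_k(m')]\bigr\}-3\log w_k .
$$
With $\Xi_a(y)=(1-e^{-ay})/\tanh a$, put
$$
S_\lambda(k,l)=\frac1\lambda\Bigl[\xi_\lambda\,\rho_k\otimes\rho_l(m')+\mathcal C_k+\mathcal C_l+3\log\frac{3J}\epsilon\Bigr],
$$
$$
B(k,l)=\min_{\lambda\in\Lambda}\Xi_{\lambda/N}\bigl[(\rho_l-\rho_k)(r)+S_\lambda(k,l)\bigr].
$$
These are the complexity and the explicit bound analysed in [C, Section 2.2.3], with the choice $\zeta=2$ made there. The logarithmic penalties carry the signs of [C, Theorem 2.2.2], which are misprinted at the start of Section 2.2.3.

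For $k=(i,\beta)$, let $\overline\rho_k=\overline\pi^{\,i}_b$ with $b=\frac N2\tanh(2\beta/N)$. Use (1.3), then (1.4) and Lemma 1.1 with prior $\overline\rho_k$ and $\gamma=2\beta$. With probability at least $1-\epsilon/3$, for all $k$,
$$
\begin{aligned}
2\mathcal K(\rho_k,\overline\rho_k)+2\mathcal K(\overline\rho_k,\rho_k)&=2(\rho_k-\overline\rho_k)(bR-\beta r)\\
&\le\xi_{2\beta}\,\rho_k\otimes\overline\rho_k(m')+\mathcal K(\rho_k,\overline\rho_k)+\log\frac3{\epsilon w_k}.
\end{aligned}
$$
By (1.1), $\xi_{2\beta}\,\rho_k\otimes\overline\rho_k(m')-2\mathcal K(\overline\rho_k,\rho_k)\le\mathcal C_k+3\log w_k$. The non-random mixture $\widetilde\pi=\sum_kw_k\overline\rho_k$ therefore satisfies
$$
\mathcal K(\rho_k,\widetilde\pi)\le\mathcal K(\rho_k,\overline\rho_k)-\log w_k\le\mathcal C_k+\log\frac3{J\epsilon}.\tag{4.1}
$$
We use this prior twice. First, apply Lemma 1.1 at each point of $\Lambda$ with $\eta=\epsilon/(3J)$. Second, apply (1.2) to $h=W_\gamma-2\gamma^2M_0/N-\log2$ with $\eta=\epsilon/(6J)$, for each $\gamma\in\Lambda$ allowed by Lemma 1.2. Inserting (4.1) into both gives the following.

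**Proposition 4.1.** *With probability at least $1-5\epsilon/6$, for all labels $k,l$ and all $\gamma\in\Lambda$ with $\gamma\le N/4$,*
$$
(\rho_l-\rho_k)(R)\le B(k,l),\tag{4.2}
$$
$$
\rho_k(W_\gamma)\le\frac{2\gamma^2}N\rho_k(M_0)+\mathcal C_k+2\log\frac6\epsilon.\tag{4.3}
$$

### 4.2. The selection rule

Let $\widetilde B(k,l)$ be the infimum of the sums of $B$ along chains from $k$ to $l$, with $\widetilde B(k,k)=0$. Say that $l$ *dominates* $k$ when $\widetilde B(k,l)\le0$. On the event of Proposition 4.1, domination is reflexive and transitive, and implies $\rho_l(R)\le\rho_k(R)$.

Write $k\to l$ when $k$ does not dominate $l$. In this case $B(l,k)>0$. Since $\Xi_a$ preserves signs,
$$
(\rho_l-\rho_k)(r)\le S_\gamma(k,l)\quad\text{for all }\gamma\in\Lambda.\tag{4.4}
$$

Number the labels $1,\dots,K$ by increasing complexity $\mathcal C_k$. Let $t(k)$ be the first index that $k$ does not dominate, or $K+1$ if there is none. Catoni's estimator is $\rho_{\widehat k}$, where $\widehat k=\min(\arg\max t)$.

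**Lemma 4.2.** *From any $j$, a path of at most two arrows, staying in $\{1,\dots,j\}$, leads to an index dominated by $\widehat k$.*

*Proof.* Put $\widehat t=\max t$. If $j<\widehat t$, no arrow is needed. If $t(j)<\widehat t\le j$, use $j\to t(j)$.

In the remaining case $t(j)=\widehat t\le j$, so $\widehat k\le j$ and $j\to\widehat t$. We also have $\widehat t\to\widehat k$. Otherwise $\widehat t$ would dominate every index up to and including itself, contradicting $t(\widehat t)\le\widehat t$. $\square$

### 4.3. Analysis of the selected posterior

Assume, as in [C], that
$$
\sup_{\lambda>0}\lambda\bigl[\overline\pi^{\,i}_\lambda(R)-\inf_{\Theta_i}R\bigr]\le d_i,\tag{4.5}
$$
and put
$$
\Delta_i=\inf_{\Theta_i}R_0,\qquad L_i=\log\frac{36J}{\epsilon\mu(i)},\qquad D_i=d_i+L_i .
$$
For each label $j=(i,\gamma/2)$ with $\gamma\le N/4$, apply Theorem 2.1 to $\pi^i$ with $\lambda=\gamma/2$ and $\eta=\epsilon w_j/6$. These conclusions and Proposition 4.1 hold together with probability at least $1-\epsilon$.

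Fix such a label $j$, and $x>0$ with $16\gamma x\le N$. Write
$$
a=x\Delta_i+\varphi(x),\qquad H=\frac{2\gamma^2a}N+D_i,\qquad e_k=\rho_k(R)-\inf_{\Theta_i}R .
$$
By (4.5), the mean energy of $\pi^i$ satisfies $u(\lambda)\le\Delta_i+d_i/\lambda$ for all $\lambda>0$, so $H$ satisfies (2.1). Theorem 2.1 and Jensen's inequality give
$$
e_j\le\frac{4d_i+6H}\gamma\le\frac{10H}\gamma,\qquad\mathcal C_j\le V_\gamma(\rho_j,\rho_j)-3\log w_j\le3H-3\log w_j.\tag{4.6}
$$

Consider an arrow $k\to l$ with $\mathcal C_k,\mathcal C_l\le\mathcal C_j$. We use in turn (4.4), the triangle inequality for $m'$, (4.3) and (4.6):
$$
\begin{aligned}
\gamma(e_l-e_k)&\le\gamma(\rho_k+\rho_l)(|r_0-R_0|)+\gamma S_\gamma(k,l)\\
&\le(\rho_k+\rho_l)(W_\gamma)+2\mathcal C_j+3\log\frac{3J}\epsilon\\
&\le\frac{2\gamma^2}N(\rho_k+\rho_l)(M_0)+4\mathcal C_j+4\log\frac6\epsilon+3\log\frac{3J}\epsilon\\
&\le\frac{2\gamma^2x}N(e_k+e_l)+\frac{4\gamma^2a}N+12H+15L_i .
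\end{aligned}
$$
The last line also uses $\rho_k(M_0)\le xe_k+a$, the same bound for $l$, and $J\le1/w_j$. With $s=2\gamma x/N\le1/8$, we obtain
$$
(1-s)e_l\le(1+s)e_k+27H/\gamma .
$$
Thus, for $A\ge0$, a bound $e_k\le AH/\gamma$ yields $e_l\le\frac{9A+216}7H/\gamma$. Starting from $A=10$, one arrow gives at most $44$ and two arrows give at most $88$. Lemma 4.2 then shows that $e_{\widehat k}\le88H/\gamma$.

**Theorem 4.3.** *Assume (4.5). With probability at least $1-\epsilon$, for every $i$, every $x>0$ and every $\gamma\in2^{\mathbb Z}$ with $16\gamma\max\{x,1\}\le N$,*
$$
\rho_{\widehat k}(R)\le\inf_{\Theta_i}R+88\Bigl\{\frac{2\gamma}N\bigl[x\Delta_i+\varphi(x)\bigr]+\frac{D_i}\gamma\Bigr\}.
$$

The argument above covers $\gamma\ge4$. For smaller $\gamma$, the right-hand side exceeds one.

### 4.4. Rates under the margin assumption

Assume (M) as well, and put
$$
z_0=c^{-\frac1{2\kappa-1}}\Bigl(\frac{D_i}N\Bigr)^{\frac\kappa{2\kappa-1}},\qquad z=\max\{\Delta_i,z_0\},\qquad v=(z/c)^{1/\kappa},\qquad E=\sqrt{\frac{vD_i}N}.
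$$
Then $E=\max\bigl\{\sqrt{(\Delta_i/c)^{1/\kappa}D_i/N},\,z_0\bigr\}$, and $(E/z)^2=(z_0/z)^{2-1/\kappa}\le1$.

If $R_0\le z$ everywhere, every posterior has risk at most $\inf_{\Theta_i}R+E$. Otherwise take $x$ from Lemma 1.3, and let $\gamma$ be the power of two in $\bigl(D_i/(32E),\,D_i/(16E)\bigr]$. Then
$$
16\gamma\max\{x,1\}\le\frac{D_iv}{Ez}\le N,\qquad\frac{2\gamma}N\bigl[x\Delta_i+\varphi(x)\bigr]\le\frac{2\gamma v}N\le\frac E8,\qquad\frac{D_i}\gamma\le32E .
$$
Theorem 4.3 now gives the second form of the main result.

**Theorem 4.4.** *Assume (M) and (4.5). With probability at least $1-\epsilon$, for every $i$,*
$$
\rho_{\widehat k}(R)\le\inf_{\Theta_i}R+2827\max\Biggl\{\sqrt{\frac{(\Delta_i/c)^{1/\kappa}D_i}N},\;\;c^{-\frac1{2\kappa-1}}\Bigl(\frac{D_i}N\Bigr)^{\frac\kappa{2\kappa-1}}\Biggr\}.
$$

Let us check that this implies Theorem 2.2.11 of [C], constants included. With $p=1/\kappa$, the remainder term there is
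$$
\max\Biggl\{847\,C_2^{3/2}\sqrt{\frac{b^{1-p}\Delta_i^pD_i'}N},\;\;2C_2\Bigl[\frac{(1082\,b)^{1-p}\,4^p\,166\,C_2D_i'}N\Bigr]^{\frac1{2-p}}\Biggr\},
$$
where
$$
D_i'=d_i+\log\frac{1+\log_2N}{\epsilon\mu(i)}+5\ge D_i,\qquad b^{1-p}=(1-p)^{1-p}p^pc^{-p}\ge\tfrac12c^{-p}.
$$
The values $\zeta=2$ and $\beta_{\max}=N$ fixed for that theorem give $C_2=(e^2-1)/2>3$. The coefficients of our two terms in Catoni's bound are therefore at least
$$
847\cdot3^{3/2}/\sqrt2>3000\qquad\text{and}\qquad6\,\bigl(249\cdot1082^{1-p}\,4^p\bigr)^{1/(2-p)}\ge3000 .
$$
The last inequality holds because $249\cdot1082\ge500^2$ and $249\cdot4\ge500$.

Finally, the relative bound entered the proof only through (4.2) and (4.4). Theorems 4.3 and 4.4 therefore persist if $B$ is replaced by a smaller bound, for instance one with further optimized parameters, on the event where that bound satisfies (4.2).
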